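# MCMC Can See in the Cold: Sharp Limits of Diagnostics over Probability Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite checklist of diagnostics always leaves some non-convergence undetected. The known optimal bound on this residual concerns an ellipsoid of signed perturbations, and grows linearly with the initial $L^2$ error $R$. We study the optimum over probability laws. Suitably chosen diagnostics make the squared residual grow only with the relative entropy $K\le\log(1+R^2)$. For $m$ diagnostics and unit feature variance, its worst case over targets and kernels is $(2+o(1))K/m$ when $m\to\infty$ and $K=o(m)$. Under eigendecay $j^{-\alpha}$, the worst case has order $m^{-\alpha}\min\{\log(1+R^2),m\}$, whereas the leading eigendirections can leave $m^{-\alpha}\min\{R^2,m\}$. The lower bounds cover arbitrary square-integrable diagnostics. For Metropolis samplers, we also give a checklist that needs no assumption on the initial law.

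## 1 Introduction

Markov chain Monte Carlo (MCMC) runs usually start far from their target and stop once some diagnostics are satisfied. Matsui Smola (2026) asked how much discrepancy the best $m$ diagnostics can miss. When the initial density error has $L^2$ norm at most $R$, the possible discrepancies lie in an ellipsoid. On that ellipsoid, the leading eigendirections of the target's feature covariance are optimal. They leave a maximum mean discrepancy (MMD) of $R\sqrt{\lambda_{m+1}}$.

Consider a standard Gaussian target in 100 dimensions, and shift the initial law by one standard deviation in each coordinate. Then $R\approx5\times10^{21}$, although the relative entropy is only 50. Suppose that $\lambda_j=j^{-3/2}$ and that we want an MMD of at most $0.01$. The ellipsoid bound calls for more than $10^{31}$ diagnostics. A second known bound, which ignores the initialization, calls for about $4\times10^8$. Theorem 1 below shows that 30,002 suffice.

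The ellipsoid allows densities that take negative values, which no chain can have. *Once these are excluded, how much can the best checklist miss, and are the eigendirections still the right diagnostics?*

We give the following answers.

1. **Entropy Bound.** A checklist of eigendirections, random directions and one quadratic diagnostic leaves a squared residual at most proportional to the relative entropy. A version of the bound holds for inexact readings (Section 3).
2. **Sharp Constant.** The constant in this bound is asymptotically optimal. For a Gaussian target of sufficient dimension, every checklist is passed by another Gaussian with a displaced mean (Section 4.1).
3. **Sharp Rate.** Under polynomial eigendecay, we determine the worst-case dependence on $m$ and $R$ jointly. The eigendirections can have an exponentially worse dependence on $R$ (Section 4.2).
4. **Arbitrary Initialization.** For samplers with bounded proposal densities, the checklist itself controls the entropy that the bound needs. Point initializations are allowed (Section 5).

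## 2 Background

### 2.1 Kernels and Diagnostics

Let $\pi$ be the target and $k$ a bounded measurable kernel, with separable reproducing-kernel Hilbert space $\mathcal H$ and feature map $\phi$. Put
$$
\Phi:=\phi-\mathbb E_\pi\phi,\qquad \delta_Q:=\mathbb E_Q\Phi,\qquad \operatorname{MMD}(Q,\pi)=\|\delta_Q\|.
$$
If $k$ is characteristic, then $\delta_Q=0$ only for $Q=\pi$. The covariance $\Sigma:=\mathbb E_\pi[\Phi\otimes\Phi]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $e_j$. With $V_n:=\operatorname{span}\{e_1,\dots,e_n\}$, define the *residual energy* and its target mean:
$$
g_n(x):=\|P_{V_n^\perp}\Phi(x)\|^2,\qquad \tau_n:=\mathbb E_\pi g_n=\sum_{j>n}\lambda_j .
$$

A *diagnostic* is a measurable function $c$ with $\mathbb E_\pi c^2<\infty$. A law $Q$ *passes* it if $\mathbb E_Qc$ exists and equals $\mathbb E_\pi c$. For $v\in\mathcal H$, passing means $\langle v,\delta_Q\rangle=0$. The optimal residual over a class $\mathcal Q$ of probability laws is
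$$
\Delta_m(\mathcal Q):=\inf_{c_1,\dots,c_m}\ \sup\{\operatorname{MMD}(Q,\pi):Q\in\mathcal Q\text{ passes }c_1,\dots,c_m\}.
$$

### 2.2 Initialization Classes

For $0<K<\infty$, define
$$
\begin{aligned}
\mathrm{Warm}(K)&:=\{Q:Q\le e^K\pi\},\\
\mathrm{Chi}(K)&:=\{Q:\chi^2(Q\|\pi)\le e^K-1\},\\
\mathrm{Ent}(K)&:=\{Q:\mathrm{KL}(Q\|\pi)\le K\}.
\end{aligned}
$$
Each class is contained in the next. All three are convex and preserved by any $\pi$-invariant sampler. Membership of the initial law $\pi_0$ therefore extends to the time-$t$ law $\pi_t$ and to time averages.

**(A1) Initialization radius.** $\chi^2(\pi_0\|\pi)\le R^2$. Equivalently, $\pi_0\in\mathrm{Chi}(K)$ with $K=\log(1+R^2)$.

### 2.3 Related Work

Under **(A1)**, the best earlier general bounds that we know combine to give
$$
\Delta_m^2\le\min\{R^2\lambda_{m+1},\ \tau_{m-1}\}.\tag{1}
$$
The first term is the ellipsoid width of Matsui Smola (2026), who notes that probability laws may fail to attain it. The second holds for all laws: monitor $e_1,\dots,e_{m-1},g_{m-1}$ and apply Jensen's inequality. This use of the residual energy appears in Appendix D.4 of that paper, and earlier for quadrature in Hayakawa et al. (2022).

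Neumayer et al. (2026) construct positive quadrature rules that improve on the eigenvalue tail by a factor $1/n$. Their task is to find one accurate law, while a checklist must make every passing law accurate. Theorem 5 shows that matching test functions alone cannot ensure their rate.

Our upper bounds use random sections (Kashin, 1977; Garnaev and Gluskin, 1984), in the form given by Gordon (1988). For convex hulls of $N$ points, this method gives squared errors at most of order $\log N/m$ (Carl and Pajor, 1988). Nikolov (2023) uses it to sketch distributions. Random sections of ellipsoids are studied by Hinrichs et al. (2021), and random moments for low-dimensional model classes are surveyed by Gribonval et al. (2020). We bound the relevant Gaussian width by the change-of-measure argument of Russo and Zou (2016), with the residual energy controlling the variance.

Theorem 3 draws on stochastic localization (Eldan, 2013). Klartag (2018) steers that process to constrain the center of a Gaussian, and Eldan et al. (2022) steer it to preserve an expectation. We use their idea of moving orthogonally to the constraints within a deterministic maximum principle.

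## 3 Entropy Bounds

### 3.1 Exact Diagnostics

*How does the optimal residual depend on the initialization?*

**Theorem 1 (Entropy bound).** *For every target and kernel, every $K>0$, and $0\le n\le m-3$,*
$$
\Delta_m(\mathrm{Ent}(K))^2\le\frac{2K\,\tau_n}{m-n-2}.\tag{2}
$$
*If $k$ is characteristic, both (2) and the bound $\Delta_m(\mathrm{Ent}(K))^2\le\tau_{m-1}$ remain true when all diagnostics must lie in $\mathcal H$.*

*Proof sketch.* Monitor $e_1,\dots,e_n$ and $g_n$. The discrepancies that can remain form a convex set of Gaussian width at most $\sqrt{2K\tau_n}$. Choose the other $m-n-1$ diagnostics at random and apply Gordon's inequality. A separation argument replaces $g_n$ by one element of $\mathcal H$ (Appendix A.2). ∎

**Implications.** Under **(A1)**, we may take $K=\log(1+R^2)$. For polynomial eigendecay and $n\approx m/2$, the ratio $\tau_n/(m-n-2)$ has the order of $\lambda_m$. Thus (2) replaces $R^2$ in (1) by $\log(1+R^2)$, with no loss in the rate. It also applies when $R$ is infinite but the entropy is finite.

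### 3.2 Inexact Diagnostics

One random checklist can serve all entropy levels and all tolerances. Moreover, the entropy can be measured against any fixed reference law $\nu$. For directions $\gamma_1,\dots,\gamma_p\in\mathcal H$, write
$$
S(Q):=\Big(\frac1p\sum_{i=1}^p\langle\gamma_i,\delta_Q\rangle^2\Big)^{1/2}
$$
for their root-mean-square reading.

**Theorem 2 (Uniform residual bound).** *Fix a law $\nu$ and integers $n\ge0$, $p\ge10$. There is a finite-dimensional space $W\subseteq V_n^\perp$ with the following property. If $\gamma_1,\dots,\gamma_p$ are independent standard Gaussian vectors in $W$, then with probability at least $1-e^{-p/50}$, every $Q$ with $\mathrm{KL}(Q\|\nu)<\infty$ satisfies*
$$
\|P_{V_n^\perp}\delta_Q\|\le 2S(Q)+10\sqrt{\frac{\mathbb E_Q[g_n]\,\big(1+\mathrm{KL}(Q\|\nu)\big)}{p}}.\tag{3}
$$

*Proof sketch.* Divide each discrepancy by $\sqrt{\mathbb E_Q[g_n](1+\mathrm{KL}(Q\|\nu))}$. The resulting set has Gaussian width below $7/3$, so one application of Gordon's inequality covers every law (Appendix A.3). ∎

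**Implications.** The event in Theorem 2 covers all inspection times, and it covers samplers tuned with knowledge of the checklist. Given an entropy bound and upper confidence bounds on $S(\pi_t)$ and $\mathbb E_{\pi_t}g_n$, it supplies the unmonitored term in the anytime bound of Matsui Smola (2026).

## 4 Optimality

### 4.1 The Sharp Constant

*Could other diagnostics do better?* A dimension count produces a signed perturbation that passes any given checklist. Positivity, however, may force that perturbation to be small. The next theorem produces a probability law far from the target.

**Theorem 3 (A Gaussian passes every checklist).** *Let $\pi=\mathcal N(0,I_N)$, $N\ge m+2$ and $0<s<1$. Any $m$ diagnostics are passed by some Gaussian $\mathcal N(a,I-D)$ with*
$$
0\preceq D\preceq sI,\qquad \|a\|^2=\operatorname{tr}D=s(N-m-1).
$$

*Proof sketch.* Maximize $\operatorname{tr}D$ subject to these upper limits, with a quadratic penalty on the readings. If the trace falls short, some direction still has variance to give up and is orthogonal to the gradient of every reading. The heat equation in that direction contradicts maximality (Appendix B.1). ∎

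**Theorem 4 (Sharp constant).** *For $m\ge3$ and $K>0$,*
$$
\frac{\sqrt{2K}}{\sqrt{m+2}+\sqrt{2K}}
\ \le\ \sup_{\pi,k}\frac{\Delta_m(\mathrm{Ent}(K))}{\sqrt{\operatorname{tr}\Sigma}}
\ \le\ \min\Big\{1,\frac{\sqrt{2K}}{\sqrt{m-2}}\Big\},\tag{4}
$$
*where the supremum is over pairs with $\Sigma\ne0$. The lower bound already holds over standard Gaussian targets and Gaussian kernels.*

*Proof sketch.* The upper bound is Theorem 1 with $n=0$, together with $\Delta_m^2\le\tau_{m-1}$. For the lower bound, a wide Gaussian kernel measures the mean displacement in Theorem 3. Optimize over $N$ and $s$ (Appendix B.2). ∎

**Implications.** To guarantee an MMD of $\varepsilon\sqrt{\operatorname{tr}\Sigma}$ for every target and kernel, $(2+o(1))K/\varepsilon^2$ diagnostics are necessary and sufficient as $\varepsilon\to0$. When $m=o(K)$, the worst case remains $(1-o(1))\sqrt{\operatorname{tr}\Sigma}$.

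### 4.2 The Sharp Rate

The extremal kernels in Theorem 4 vary with $m$ and $K$. *Can a single kernel be extremal for all of them?*

**(A2) Polynomial eigendecay.** $\lambda_j\le\Lambda j^{-\alpha}$ for some $\alpha>1$ and $\Lambda<\infty$.

**Theorem 5 (Sharp rate).** *There are constants $c_\alpha,C_\alpha>0$ such that the following hold.*

*(a) Under **(A2)**, for all $m\ge6$ and $K>0$,*
$$
\Delta_m(\mathrm{Ent}(K))^2\le C_\alpha\Lambda\,m^{-\alpha}\min\{K,m\}.
$$

*(b) For every $\pi$ with a density on $\mathbb R^d$, there is a bounded characteristic kernel with $j^{-\alpha}\le\lambda_j\le8^\alpha j^{-\alpha}$ such that, for all $m\ge1$ and $K>0$,*
$$
\Delta_m(\mathrm{Chi}(K))^2\ge c_\alpha\,m^{-\alpha}\min\{K,m\}.
$$
*For $K\ge\log2$, the same lower bound holds for $\mathrm{Warm}(K)$.*

*(c) For this kernel and all $m\ge1$ and $R>0$, some $Q$ with $\chi^2(Q\|\pi)\le R^2$ passes $e_1,\dots,e_m,g_m$ and has*
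$$
\operatorname{MMD}^2(Q,\pi)\ge c_\alpha\,m^{-\alpha}\min\{R^2,m\}.
$$

*Proof sketch.* Part (a) follows from Theorem 1. For (b), we repeatedly multiply the density by a factor in $[0,2]$ that preserves every reading. Each of the first $m$ steps gains order $m^{-\alpha}$ in the lower bound. For (c), we concentrate the law in a coordinate on which the monitored functions do not depend (Appendix B.3). ∎

**Implications.** For this kernel under **(A1)**, the worst squared residuals are as follows.

| Checklist | Order of the squared residual |
|---|---|
| Leading eigendirections and residual energy | $m^{-\alpha}\min\{R^2,m\}$ |
| Best $m$ diagnostics | $m^{-\alpha}\min\{\log(1+R^2),m\}$ |

The orders agree for $R\le1$. At $R^2=m$, they differ by a factor $m/\log m$. A better analysis of the earlier checklists therefore could not yield (2).

These lower bounds also apply to ergodic chains. Start the refresh chain of Matsui Smola (2026) from a passing law $Q$. It passes at every time, with discrepancy $(1-\rho)^t\delta_Q$ for a refresh probability $\rho$ that can be arbitrarily small.

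## 5 Using the Sampler

### 5.1 A Known Transition Rule

Following Matsui Smola (2026), put $F_t(x):=\mathbb E[\Phi(X_t)\mid X_0=x]$ for a $\pi$-invariant sampler. Let $\tau_{n,t}$ be the eigenvalue tail of $\mathbb E_\pi[F_t\otimes F_t]$.

**Corollary 6 (Entropy bound at time $t$).** *Let $k$ be characteristic, and suppose that $\pi$ is the only initial law in $\mathrm{Ent}(K)$ with $\pi_t=\pi$. For $0\le n\le m-3$ and $\varepsilon>0$, there are $m$ diagnostics in $\mathcal H$ such that*
$$
\operatorname{MMD}^2(\pi_t,\pi)\le\frac{2K\,\tau_{n,t}}{m-n-2}+\varepsilon
$$
*whenever $\pi_0\in\mathrm{Ent}(K)$ and $\pi_t$ passes them.*

The logarithmic dependence on $R$ thus combines with the gain from mixing (Appendix C.1).

### 5.2 An Unknown Initialization

A Metropolis chain started at a point typically keeps an atom there, so its entropy relative to a continuous target stays infinite. *Can we drop the assumption on the initial law?* We replace it with a property of the algorithm.

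**(A3) Diffuse proposals.** At each step, the sampler on $\mathbb R^d$ either stays in place or accepts a proposal. Given the past, the proposal has Lebesgue density at most $\eta^{-d}$.

This covers random-walk Metropolis, the Metropolis-adjusted Langevin algorithm, and their adaptive versions, whenever the Gaussian proposal covariance is at least $\eta^2I$. Let $\rho_t$ be the probability that no proposal has been accepted by time $t$.

**Theorem 7 (Arbitrary initialization).** *Let $\pi$ have mean $b$ and finite second moment, and put $\sigma:=\max\{\eta,\ \mathbb E_\pi\|X-b\|_1/d\}$. For $n\ge0$ and $p\ge35$, there is a checklist of $n+p+2$ diagnostics with the following property. For every sampler satisfying **(A3)**, every initial law and every $t\ge1$, if $\pi_t$ passes the checklist, then*
$$
\operatorname{MMD}(\pi_t,\pi)\le\sqrt{\tau_n}\left(6\sqrt{\rho_t}+18\sqrt{\frac{\log(4t)+d\log(6\sigma/\eta)}{p}}\right).\tag{5}
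$$

*Proof sketch.* The part of $\pi_t$ that has moved has density at most $t\eta^{-d}$. Monitoring $\|x-b\|_1$ therefore bounds its entropy relative to a Laplace law, and Theorem 2 applies. An energy diagnostic controls the part that has not moved (Appendix C.2). ∎

**Implications.** Under **(A2)**, take $n=p$ and suppose $\rho_t\le1/p$. With $m=2p+2$ diagnostics, the squared residual is
$$
O\big(m^{-\alpha}\,[\log(4t)+d\log(6\sigma/\eta)]\big).
$$
This is the same rate in $m$ as the ellipsoid bound, with no initialization radius or mixing assumption. The probability $\rho_t$ can be estimated by counting independent chains that have never moved.

## 6 Discussion

Positivity changes both the optimal residual and the diagnostics that attain it. Exact convergence still cannot be certified. For approximate convergence, however, the number of diagnostics needed grows at most linearly in the initial entropy.

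The lower bounds are worst cases over kernels, and a particular kernel may have a smaller residual. The kernel in Theorem 5 is continuous on an infinite torus, but we obtain only a measurable kernel after transport to $\mathbb R^d$. As in the ellipsoid analysis, using the bounds requires the target expectations of the diagnostics. We have not studied the cost of estimating them. The exact constant in (4) when $K$ is proportional to $m$ also remains open.

## A Proofs for Section 3

### A.1 Preliminaries

We use three standard facts.

**(F1) Change of measure.** For bounded measurable $f$, $\mathbb E_Qf\le\mathrm{KL}(Q\|\nu)+\log\mathbb E_\nu e^f$.

**(F2) Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$. The same holds for the lower tail.

**(F3) Gordon's inequality** (Gordon, 1988). Let $T$ be a nonempty subset of the sphere of radius $r$ in a finite-dimensional Euclidean space. Let $\gamma,\gamma_1,\dots,\gamma_p$ be independent standard Gaussian vectors in that space. Put $\Gamma u:=(\langle\gamma_i,u\rangle)_{i\le p}$ and $w(T):=\mathbb E\sup_{u\in T}\langle\gamma,u\rangle$. Then
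$$
\mathbb E\inf_{u\in T}\|\Gamma u\|\ge\frac{rp}{\sqrt{p+1}}-w(T).
$$

Throughout, write $\Psi:=P_{V_n^\perp}\Phi$ and $g:=g_n=\|\Psi\|^2$. Thus $P_{V_n^\perp}\delta_Q=\mathbb E_Q\Psi$.

**Lemma 8 (Truncation).** *For every law $\nu$ and $\varepsilon>0$, there is a finite-dimensional $W\subseteq V_n^\perp$ such that*
$$
\|(I-P_W)\mathbb E_Q\Psi\|^2\le\varepsilon\,\mathbb E_Q[g]\,\big(1+\mathrm{KL}(Q\|\nu)\big)
$$
*for every $Q$ with $\mathrm{KL}(Q\|\nu)<\infty$.*

*Proof.* Take increasing finite-dimensional spaces $W_j$ whose union is dense in $V_n^\perp$. Put $r_j:=\|(I-P_{W_j})\Psi\|^2/g$, with $r_j=0$ where $g=0$. Then $0\le r_j\le1$ and $r_j\to0$ pointwise. By bounded convergence, $\log\mathbb E_\nu e^{r_j/\varepsilon}\le1$ for some $j$. For this $j$, (F1) gives $\mathbb E_Qr_j\le\varepsilon(1+\mathrm{KL}(Q\|\nu))$. Finally,
$$
\|(I-P_{W_j})\mathbb E_Q\Psi\|^2\le\big(\mathbb E_Q\sqrt{gr_j}\big)^2\le\mathbb E_Q[g]\,\mathbb E_Q[r_j].\qquad∎
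$$

### A.2 Proof of Theorem 1

Put $p:=m-n-1\ge2$. Fix $\tau>\tau_n$ and $\varepsilon>0$, and take $W$ from Lemma 8 with $\nu=\pi$. Define
$$
\mathcal Q:=\{Q\in\mathrm{Ent}(K):\mathbb E_Qg\le\tau\},\qquad T:=\{P_W\delta_Q:Q\in\mathcal Q\}.
$$
The set $T$ is bounded and convex, and it contains $0$.

**Gaussian width.** Let $\gamma$ be standard Gaussian in $W$. For each $x$, the variable $Y(x):=\langle\gamma,\Psi(x)\rangle$ is centered Gaussian with variance at most $g(x)$. For $\beta>0$, apply (F1) to $\beta Y-\beta^2g/2$. Every $Q\in\mathcal Q$ satisfies
$$
\beta\langle\gamma,\delta_Q\rangle\le K+\frac{\beta^2\tau}2+\log\mathbb E_\pi e^{\beta Y-\beta^2g/2}.
$$
The last term does not depend on $Q$. Its expectation over $\gamma$ is nonpositive, by Jensen's inequality and Fubini's theorem. Taking $\beta=\sqrt{2K/\tau}$ gives $w(T)\le\sqrt{2K\tau}$.

**Random directions.** Put $r:=\sqrt{2K\tau/(p-1)}$. Since $p^2/(p+1)>p-1$, we have $rp/\sqrt{p+1}>w(T)$. By (F3), some choice of $\gamma_1,\dots,\gamma_p\in W$ has $\Gamma u\ne0$ for every $u\in T$ of norm $r$. If there is no such $u$, any choice works. Since $T$ is convex and contains $0$, every $u\in T\cap\ker\Gamma$ has norm less than $r$.

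Hence any $Q\in\mathcal Q$ that passes $e_1,\dots,e_n,\gamma_1,\dots,\gamma_p$ satisfies
$$
\|\delta_Q\|^2\le\frac{2K\tau}{m-n-2}+\varepsilon\tau(1+K).
$$
Take $g$ as the last diagnostic. A law in $\mathrm{Ent}(K)$ that passes it belongs to $\mathcal Q$. Letting $\varepsilon\downarrow0$ and $\tau\downarrow\tau_n$ proves (2).

**Diagnostics in $\mathcal H$.** Let $\mathcal A$ be the set of densities $q=dQ/d\pi$ with $Q\in\mathrm{Ent}(K)$ and $\mathbb E_Qg\ge\tau$. If $\mathcal A$ is empty, the diagnostic $g$ is unnecessary.

Otherwise, $\mathcal A$ is convex, and the entropy bound makes it uniformly integrable. It is closed in $L^1(\pi)$ by Fatou's lemma and the boundedness of $g$. By the Dunford–Pettis theorem, it is weakly compact. Its image under the bounded linear map $q\mapsto\mathbb E_\pi[q\Phi]$ is therefore convex and weakly compact in $\mathcal H$.

This image omits $0$, because $k$ is characteristic and $\mathbb E_\pi g<\tau$. Its element $v$ of least norm satisfies $\langle v,\delta_Q\rangle\ge\|v\|^2>0$ whenever $dQ/d\pi\in\mathcal A$. Thus a law in $\mathrm{Ent}(K)$ that passes $v$ belongs to $\mathcal Q$, and $v$ can replace $g$.

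The same replacement with $n=m-1$, followed by $\|\mathbb E_Q\Psi\|^2\le\mathbb E_Qg\le\tau$, gives the bound $\tau_{m-1}$. ∎

### A.3 Proof of Theorem 2

Take $W$ from Lemma 8 with $\varepsilon=1/(4p)$. Put $B(Q):=\sqrt{\mathbb E_Q[g](1+\mathrm{KL}(Q\|\nu))}$. If $B(Q)=0$, the left side of (3) vanishes. For the other laws, consider the bounded set
$$
T:=\{s\,P_W\delta_Q/B(Q):0\le s\le1,\ \mathrm{KL}(Q\|\nu)<\infty,\ B(Q)>0\}.
$$

Let $\gamma$ be standard Gaussian in $W$. Put $y:=\langle\gamma,\Psi\rangle/\sqrt g$, with $y=0$ where $g=0$, and let $A:=\log\mathbb E_\nu e^{y^2/4}\ge0$. Each $y(x)$ is centered Gaussian with variance at most one, so $\mathbb E_\gamma A\le\log\sqrt2$. By Cauchy–Schwarz and (F1),
$$
\langle\gamma,\delta_Q\rangle\le\sqrt{\mathbb E_Q[g]\,\mathbb E_Q[y^2]}
\le2\sqrt{\mathbb E_Q[g]\,(\mathrm{KL}(Q\|\nu)+A)}\le2B(Q)\sqrt{1+A}.
$$
Therefore $w(T)\le2\sqrt{1+\log\sqrt2}<7/3$.

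Put $r:=28/(3\sqrt p)$, so that $w(T)\le r\sqrt p/4$. Let $T_r$ consist of the elements of $T$ with norm $r$. If $T_r$ is nonempty, then $\inf_{T_r}\|\Gamma u\|$ is $r$-Lipschitz in $(\gamma_1,\dots,\gamma_p)$. For $p\ge10$, we have $p/\sqrt{p+1}\ge0.95\sqrt p$. By (F2) and (F3), with probability at least $1-e^{-p/50}$,
$$
\|\Gamma u\|\ge r\sqrt p\,(0.95-0.25-0.2)=\frac{\sqrt p}2\|u\|\qquad\text{for all }u\in T_r.
$$
This is vacuously true when $T_r$ is empty. By scaling, the inequality $\|\Gamma u\|\ge\sqrt p\,\|u\|/2$ extends to every $u\in T$ with $\|u\|\ge r$. Hence
$$
\|P_W\delta_Q\|\le\max\{2S(Q),\ rB(Q)\}.
$$
Lemma 8 bounds the remaining part of $\mathbb E_Q\Psi$ by $B(Q)/(2\sqrt p)$. Since $28/3+1/2<10$, (3) follows. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

Add $c_0(z):=\|z\|^2$ to the diagnostics $c_1,\dots,c_m$. For $a\in\mathbb R^N$ and symmetric $D$ with $\|D\|_{\mathrm{op}}<1$, define
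$$
M_i(a,D):=\mathbb E_{\mathcal N(a,I-D)}c_i-\mathbb E_\pi c_i.
$$
In particular, $M_0=\|a\|^2-\operatorname{tr}D$.

Locally in $(a,D)$, the density of $\mathcal N(a,I-D)$ relative to $\pi$ and each of its parameter derivatives are bounded by $Ce^{\theta\|z\|^2}$ for some $\theta<1/4$. This function lies in $L^2(\pi)$, as does $c_i$. Hence $M_i$ is smooth, and we may differentiate under the integral.

For a unit vector $v$, define
$$
\mathcal L_vF(a,D):=\frac{d}{d\epsilon}F(a,D+\epsilon vv^\top)\Big|_{\epsilon=0}
+\frac12\frac{d^2}{d\epsilon^2}F(a+\epsilon v,D)\Big|_{\epsilon=0}.
$$
The heat equation for the Gaussian density gives $\mathcal L_vM_i=0$. Consequently,
$$
\mathcal L_v(M_i^2)=\langle v,\nabla_aM_i\rangle^2,\qquad \mathcal L_v(\operatorname{tr}D)=1.\tag{6}
$$

Put $u:=s(N-m-1)$ and $\mathcal D:=\{D:0\preceq D\preceq sI,\ \operatorname{tr}D\le u\}$. For $L\ge1$, consider
$$
J_L(a,D):=\operatorname{tr}D-L\sum_{i=0}^mM_i(a,D)^2\qquad\text{on }\mathbb R^N\times\mathcal D.
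$$
The term $M_0^2$ sends $J_L$ to $-\infty$ as $\|a\|\to\infty$, uniformly on the compact set $\mathcal D$. Thus a maximizer $(a_L,D_L)$ exists. Since $J_L(0,0)=0$,
$$
\sum_{i=0}^mM_i(a_L,D_L)^2\le u/L.\tag{7}
$$

Suppose that $\operatorname{tr}D_L<u$. Then fewer than $N-m-1$ eigenvalues of $D_L$ equal $s$, so $sI-D_L$ has rank at least $m+2$. Choose a unit vector $v$ in its range that is orthogonal to the $m+1$ gradients $\nabla_aM_i(a_L,D_L)$.

For small $\epsilon>0$, the matrix $D_L+\epsilon vv^\top$ lies in $\mathcal D$. The variable $a$ is unconstrained. Maximality therefore makes both terms of $\mathcal L_vJ_L(a_L,D_L)$ nonpositive. But (6) gives $\mathcal L_vJ_L(a_L,D_L)=1$, a contradiction.

Hence $\operatorname{tr}D_L=u$ for every $L$. By (7), the vectors $a_L$ are bounded. Any limit point $(a,D)$ as $L\to\infty$ has $D\in\mathcal D$, $\operatorname{tr}D=u$ and $M_i(a,D)=0$ for all $i$. The case $i=0$ gives $\|a\|^2=u$. ∎

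### B.2 Proof of Theorem 4

Theorem 1 with $n=0$ and the inequality $\Delta_m^2\le\tau_{m-1}\le\operatorname{tr}\Sigma$ give the upper bound. For the lower bound, set
$$
j:=\big\lceil\sqrt{2K(m+1)}\,\big\rceil,\qquad N:=m+1+j,\qquad s:=1-e^{-2K/j},
$$
and take $\pi=\mathcal N(0,I_N)$. For any checklist, Theorem 3 gives a passing law $Q=\mathcal N(a,I-D)$ with $\|a\|^2=\operatorname{tr}D=sj$. Convexity of $-\log(1-x)$ on $[0,s]$ gives
$$
\mathrm{KL}(Q\|\pi)=\tfrac12\big(\|a\|^2-\operatorname{tr}D-\log\det(I-D)\big)
\le-\frac{\operatorname{tr}D}{2s}\log(1-s)=K.
$$

Take $k_\ell(x,y):=\exp(-\|x-y\|^2/(2\ell^2))$. For independent $X,X'\sim\pi$,
$$
\operatorname{tr}\Sigma=1-\mathbb E k_\ell(X,X')\le N/\ell^2.
$$
The kernel differs from $1-\|x-y\|^2/(2\ell^2)$ by at most $\|x-y\|^4/(8\ell^4)$. Integrating against $(Q-\pi)\otimes(Q-\pi)$ gives
$$
\operatorname{MMD}^2(Q,\pi)\ge\|a\|^2/\ell^2-C_N/\ell^4.
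$$
Here $C_N$ does not depend on the checklist, since $\|a\|^2\le N$ and $I-D\preceq I$. Letting $\ell\to\infty$ shows that the square of the supremum in (4) is at least $sj/N$.

Using $1-e^{-x}\ge x/(1+x)$, we have $sj/N\ge2K/[N(1+2K/j)]$. The choice of $j$ gives
$$
N(1+2K/j)\le m+2+2K+2\sqrt{2K(m+1)}\le\big(\sqrt{m+2}+\sqrt{2K}\big)^2.\qquad∎
$$

### B.3 Proof of Theorem 5

**Part (a).** Under **(A2)**, $\tau_n\le\Lambda n^{1-\alpha}/(\alpha-1)$ for $n\ge1$. Take $n=\lfloor m/3\rfloor$ in (2). For $m\ge6$, we have $n\ge m/6$ and $m-n-2\ge m/3$. This gives the bound of order $\Lambda Km^{-\alpha}$. The bound $\tau_{m-1}$ has order at most $\Lambda m^{1-\alpha}$.

**The kernel.** Any two nonatomic probability measures on standard Borel spaces are related by a Borel isomorphism (Kechris, 1995, Theorem 17.41). Such a map transports kernels and diagnostics, and preserves divergences. We may therefore take $\pi$ to be the law of independent uniform angles $u=(u_1,u_2,\dots)$.

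A *frequency* is a nonzero, finitely supported integer sequence $\omega$. Let $J(\omega)$ be the largest index in its support, and let $\mathbf 1_j$ be the $j$th unit sequence. Assign weights $w_\omega=w_{-\omega}$ as follows.

- For every $j$, the pair $\pm\mathbf 1_j$ has weight $j^{-\alpha}$.
- If $j$ is a power of two, the pairs $\pm l\mathbf 1_j$ with $2\le l\le j$ also have weight $j^{-\alpha}$.
- Enumerate the remaining pairs. The $i$th pair $\pm\omega$ has weight $\max\{i,J(\omega)\}^{-\alpha}$.

For each integer $x\ge1$, between $2x$ and $8x$ frequencies have weight at least $x^{-\alpha}$. The $j$th largest weight therefore lies in $[j^{-\alpha},8^\alpha j^{-\alpha}]$. Also, $w_\omega\le J(\omega)^{-\alpha}$ for every $\omega$. Define
$$
k(u,u'):=\sum_\omega w_\omega\cos\big(\omega\cdot(u-u')\big).
$$
This kernel is bounded and continuous, with constant diagonal and $\mathbb E_\pi\phi=0$. It is characteristic, because all weights are positive and Fourier coefficients determine a law. The eigenvalues of $\Sigma$ are the weights, with eigenfunctions proportional to $\cos(\omega\cdot u)$ and $\sin(\omega\cdot u)$. Finally,
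$$
\operatorname{MMD}^2(Q,\pi)=\sum_\omega w_\omega\big|\mathbb E_Qe^{\mathrm i\omega\cdot u}\big|^2.\tag{8}
$$

Put $\xi:=(\cos u_j,\sin u_j)_{j\le N}\in\mathbb R^{2N}$, so that $\|\xi\|^2=N$. By (8),
$$
\operatorname{MMD}^2(Q,\pi)\ge N^{-\alpha}\|\mathbb E_Q\xi\|^2.\tag{9}
$$
The next lemma supplies each step of our construction. It uses the net and concentration method of Figiel et al. (1977).

**Lemma 9 (One doubling).** *There is an absolute integer $C_0\ge10$ with the following property. Let $m\ge1$, $N=C_0m$, and let $Q\le2^{N/10}\pi$ be a probability law. For any $c_1,\dots,c_m\in L^1(Q)$, there is a function $h$ with*
$$
|h|\le1,\qquad \mathbb E_Qh=\mathbb E_Q[hc_i]=0\quad(1\le i\le m),\qquad \|\mathbb E_Q[h\xi]\|\ge1/24.
$$

*Proof.* The matrix $\mathbb E_Q[\xi\xi^\top]$ has trace $N$. Let $P$ project onto its eigenspaces with eigenvalue at most $8$. Then $P':=I-P$ has rank at most $N/8$.

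Let $\gamma$ be standard Gaussian in $\mathbb R^{2N}$. Independence of the angles and Hoeffding's lemma give $\mathbb E_\pi e^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v$. Hence
$$
\mathbb E_\pi e^{\|P'\xi\|^2/4}=\mathbb E_\gamma\mathbb E_\pi e^{\langle P'\gamma,\xi\rangle/\sqrt2}
\le\mathbb E_\gamma e^{\|P'\gamma\|^2/4}\le2^{N/16}.
$$
By Jensen's inequality and the density bound,
$$
\mathbb E_Q\|P'\xi\|^2\le4(N/10+N/16)\log2\le N/2.
$$
It follows that $\mathbb E_Q\|P\xi\|\ge\mathbb E_Q\|P\xi\|^2/\sqrt N\ge\sqrt N/2$.

Put $f_\gamma:=\langle\gamma,P\xi\rangle$, and write $\|\cdot\|_1$ for the norm of $L^1(Q)$. A standard normal variable has mean absolute value above $2/3$, so
$$
\mu:=\mathbb E_\gamma\|f_\gamma\|_1\ge\sqrt N/3.
$$
For fixed $c\in L^1(Q)$, the map $\gamma\mapsto\|f_\gamma-c\|_1$ is $\sqrt8$-Lipschitz by the choice of $P$. Its mean is at least $\mu$, since $\|f_\gamma-c\|_1+\|f_{-\gamma}-c\|_1\ge2\|f_\gamma\|_1$. By (F2),
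$$
\mathbb P(\|f_\gamma-c\|_1\le\mu/2)\le e^{-\mu^2/64},\qquad \mathbb P(\|f_\gamma\|_1>2\mu)\le e^{-\mu^2/16}.
$$

Let $U:=\operatorname{span}\{1,c_1,\dots,c_m\}\subseteq L^1(Q)$. By the volume bound, its ball of radius $3\mu$ has a $\mu/4$-net with at most $25^{m+1}$ points. Markov's inequality gives $\mathbb P(\|\gamma\|>2\sqrt N)\le1/2$. Choose $C_0$ so that
$$
25^{m+1}e^{-N/576}+e^{-N/144}<1/2\qquad\text{for all }m\ge1.
$$
Then some $\gamma$ has $\|\gamma\|\le2\sqrt N$ and $\|f_\gamma\|_1\le2\mu$, with $f_\gamma$ farther than $\mu/2$ from every net point.

This $f_\gamma$ is at distance at least $\mu/4$ from the ball, and at least $\mu$ from the rest of $U$. By the Hahn–Banach theorem, some $h$ with $|h|\le1$ annihilates $U$ and has $\mathbb E_Q[hf_\gamma]\ge\mu/4$. Therefore $\|\mathbb E_Q[h\xi]\|\ge\mu/(4\|\gamma\|)\ge1/24$. ∎

**Part (b).** Fix $m$ diagnostics and put $N:=C_0m$. First suppose $K\ge\log2$, and let
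$$
t:=\min\{\lfloor K/\log2\rfloor,m\}\ge\tfrac12\min\{K,m\}.
$$
Start from $Q_0:=\pi$. Suppose $i<t$ and $Q_i\le2^i\pi$ passes the checklist. Since $i\le N/10$, Lemma 9 applies to $Q_i$ and gives a function $h$. Both $(1+h)Q_i$ and $(1-h)Q_i$ are passing probability laws bounded by $2^{i+1}\pi$. By the parallelogram identity, one of them, which we call $Q_{i+1}$, satisfies
$$
\|\mathbb E_{Q_{i+1}}\xi\|^2\ge\|\mathbb E_{Q_i}\xi\|^2+1/576.
$$
Thus $Q_t\in\mathrm{Warm}(K)\subseteq\mathrm{Chi}(K)$ passes, and (9) gives $\operatorname{MMD}^2(Q_t,\pi)\ge(C_0m)^{-\alpha}t/576$.

If $K<\log2$, apply Lemma 9 to $\pi$ and put $Q:=(1+\sqrt K\,h)\pi$. This law passes and has $\chi^2(Q\|\pi)\le K\le e^K-1$. By (9), $\operatorname{MMD}^2(Q,\pi)\ge(C_0m)^{-\alpha}K/576$.

**Part (c).** We have $\lambda_m\ge m^{-\alpha}$ and $w_\omega\le J(\omega)^{-\alpha}$. Hence $e_1,\dots,e_m$ depend only on $u_1,\dots,u_m$, however ties are resolved. The same is true of $g_m(u)=k(u,u)-\sum_{i\le m}e_i(u)^2$.

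Choose a power of two $j$ with $m<j\le2m$. The Fejér kernel
$$
f(u_j):=\sum_{|l|\le j}\Big(1-\frac{|l|}{j+1}\Big)e^{\mathrm ilu_j}
$$
is a probability density relative to $\pi$, and
$$
\mathbb E_\pi(f-1)^2=\frac{j(2j+1)}{3(j+1)}\ge\frac m2.
$$
Choose $\theta\in[0,1]$ so that $Q:=(1-\theta+\theta f)\pi$ has $\chi^2(Q\|\pi)=\min\{R^2,m/2\}$. The law of $(u_1,\dots,u_m)$ is unchanged, so $Q$ passes $e_1,\dots,e_m,g_m$. Every nonzero term in (8) has weight $j^{-\alpha}$. By Parseval's identity,
$$
\operatorname{MMD}^2(Q,\pi)=j^{-\alpha}\chi^2(Q\|\pi)\ge(2m)^{-\alpha}\min\{R^2,m/2\}.\qquad∎
$$

## C Proofs for Section 5

### C.1 Proof of Corollary 6

Appendix A.2 uses only that $\Phi$ is a bounded measurable map into $\mathcal H$, that $\mathbb E_\pi\Phi=0$, and that $\mathbb E_Q\Phi\ne0$ for $Q\in\mathrm{Ent}(K)\setminus\{\pi\}$. Since $\mathbb E_{\pi_0}F_t=\delta_{\pi_t}$, the map $F_t$ has these properties. Apply that proof to $F_t$, with $Q=\pi_0$ and all directions in $\mathcal H$. The condition $\langle v,\mathbb E_{\pi_0}F_t\rangle=0$ says exactly that $\pi_t$ passes $v$. ∎

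### C.2 Proof of Theorem 7

**The checklist.** Let $\nu$ have Lebesgue density $(2\sigma)^{-d}e^{-\|x-b\|_1/\sigma}$. Draw $\gamma_1,\dots,\gamma_p$ as in Theorem 2, and put
$$
g'(x):=\frac1p\sum_{i=1}^p\langle\gamma_i,\Psi(x)\rangle^2.
$$
By Markov's inequality, $\mathbb E_\pi g'\le2\tau_n$ with probability at least $1/2$. Since $e^{-p/50}<1/2$ for $p\ge35$, we can fix directions for which both this inequality and (3) hold. The checklist is
$$
e_1,\dots,e_n,\qquad\gamma_1,\dots,\gamma_p,\qquad g+g',\qquad\|x-b\|_1.
$$
It does not depend on the sampler, the initial law or $t$. If $\pi_t$ passes it, then
$$
\mathbb E_{\pi_t}[g+g']\le3\tau_n,\qquad\mathbb E_{\pi_t}\|X-b\|_1\le d\sigma.\tag{10}
$$

Write $\rho:=\rho_t$ and $\pi_t=\rho Q_0+(1-\rho)Q_1$. Here $Q_0$ and $Q_1$ are the laws of $X_t$ given no acceptance and given at least one acceptance. Terms of weight zero are omitted below.

**The part that has not moved.** Jensen's inequality and (10) give
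$$
\rho\|\mathbb E_{Q_0}\Psi\|\le\sqrt{3\rho\tau_n},\qquad
\rho S(Q_0)\le\rho\sqrt{\mathbb E_{Q_0}g'}\le\sqrt{3\rho\tau_n}.
$$
Since $\pi_t$ passes every $\gamma_i$, we also have $(1-\rho)S(Q_1)=\rho S(Q_0)$.

**The part that has moved.** After an acceptance, $X_t$ equals one of the first $t$ proposals. By **(A3)** and a union bound, $(1-\rho)Q_1$ has Lebesgue density at most $t\eta^{-d}$. Thus
$$
\frac{dQ_1}{d\nu}(x)\le\frac t{1-\rho}\Big(\frac{2\sigma}\eta\Big)^de^{\|x-b\|_1/\sigma}.
$$
Integrate the logarithm under $Q_1$. Using (10), $\sigma\ge\eta$ and $-x\log x\le1/e$, we obtain
$$
\begin{aligned}
(1-\rho)\big(1+\mathrm{KL}(Q_1\|\nu)\big)
&\le1+\frac1e+\log t+d\log\frac{2\sigma}\eta+d\\
&\le K_t:=\log(4t)+d\log\frac{6\sigma}\eta.
\end{aligned}
$$
Also, $(1-\rho)\mathbb E_{Q_1}g\le3\tau_n$. Applying (3) to $Q_1$ and multiplying by $1-\rho$ gives
$$
(1-\rho)\|\mathbb E_{Q_1}\Psi\|\le2\sqrt{3\rho\tau_n}+10\sqrt{3\tau_nK_t/p}.
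$$

Finally, $\pi_t$ passes $e_1,\dots,e_n$, so $\delta_{\pi_t}=\mathbb E_{\pi_t}\Psi$. Adding the two parts gives
$$
\|\delta_{\pi_t}\|\le3\sqrt{3\rho\tau_n}+10\sqrt{3\tau_nK_t/p},
$$
which implies (5). ∎
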